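# Fenchel-Young inequality with a sharp remainder under a lower curvature bound and applications to optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend Carlier's quantitative Fenchel-Young inequality from Hilbert spaces to the quadratic cost on every complete geodesic space with curvature bounded below in the sense of Alexandrov, in any dimension. The remainder compares the velocity of a geodesic with a fixed vector field. Its constant is explicit and optimal: it is the Hilbertian one in nonnegative curvature, and otherwise depends on a bound for the length of the geodesic. On complete Riemannian manifolds, the inequality is equivalent to the curvature bound and gives a stability estimate for transport plans. Its resolvent form, which contains a Brøndsted-Rockafellar theorem, holds on such a manifold if and only if the weak Ma-Trudinger-Wang condition does. It holds on the Wasserstein space over the manifold if and only if the manifold has nonnegative cross-curvature.

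**Keywords:** Fenchel-Young inequality, Alexandrov spaces, stability of optimal transport, Brøndsted-Rockafellar theorem, Ma-Trudinger-Wang condition.

## 1 A quantitative Fenchel-Young inequality on curved spaces

Throughout, $(M,d)$ is a complete geodesic metric space and $c:=d^2/2$. Geodesics are minimizing and have constant speed on $[0,1]$. A *manifold* is a smooth, connected, complete, finite-dimensional Riemannian manifold without boundary. Two proper functions $u,v:M\to\mathbb R\cup\{+\infty\}$ form a *conjugate pair* if
$$u(x)=\sup_y\{-c(x,y)-v(y)\},\qquad v(y)=\sup_x\{-c(x,y)-u(x)\}.$$
Their *gap* and *contact set* are
$$G(x,y):=u(x)+v(y)+c(x,y)\ge0,\qquad \Gamma:=\{G=0\}.$$
A geodesic $\sigma$ is a *contact geodesic* if $(\sigma(0),\sigma(1))\in\Gamma$.

In a Hilbert space, conjugate pairs are the pairs $(f-\frac12|\cdot|^2,f^*-\frac12|\cdot|^2)$ with $f$ convex, lsc and proper, and $G$ is the Fenchel-Young gap of $f$. Carlier [5, Lemma 1.1] proved that
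$$G(x,y)\ge\frac1\lambda\,|x-(\mathrm{id}+\lambda\partial f)^{-1}(x+\lambda y)|^2,\qquad\lambda>0.\tag{1.1}$$
This was refined by a series in [2], and extended to Banach spaces in [4, 7, 20]. All these results concern a bilinear pairing. For $C^2$ costs with invertible mixed Hessian, Carlier, Pegon and Tamanini [6], building on [15], obtained a local quadratic detachment of the gap in charts. Our extension of (1.1) is global, allows cut points, singularities and infinite dimension, and has the best constant.

Assume that $M$ has curvature $\ge-k$ in the sense of Alexandrov, with $k\ge0$. For a manifold, this means sectional curvature $\ge-k$. Let $\log_zx$ be the set of initial velocities of geodesics from $z$ to $x$. We use two facts from [1, Chapters 8 and 13].

- The vectors of the tangent cone at $z$ which have an opposite form a Hilbert space $H_z$. It contains the velocities of the geodesics having $z$ as an interior point. On a manifold, $H_z=T_zM$.
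- (Hinge comparison.) If $p\in\log_zx$ and $q\in\log_zy$, then $d(x,y)$ is at most the third side of the triangle with sides $|p|,|q|$ and angle $\angle(p,q)$ in the plane of curvature $-k$.

Fix $t\in(0,1)$ and $L>0$, and set
$$\kappa:=\frac{\sinh(t\ell)\,\sinh((1-t)\ell)}{\ell\,\sinh\ell},\qquad \ell:=L\sqrt k .$$
When $k=0$, we set $\kappa:=t(1-t)$ and allow $L=+\infty$. The triangle inequality gives
$$c(x,y)\le \frac{c(x,z)}t+\frac{c(z,y)}{1-t}.\tag{1.2}$$
Equality holds when $z=\sigma(t)$ for a geodesic $\sigma$ from $x$ to $y$. We then say that $(x,y)$ *passes through* $z$. We first quantify (1.2), in the spirit of Mather's shortening lemma [19, Chapter 8].

**Lemma 1.1.** *Let $x,y,z\in M$ and $a,b\in H_z$ satisfy*
$$-ta\in\log_zx,\qquad(1-t)b\in\log_zy,\qquad|a|,|b|\le L.\tag{1.3}$$
*Then $2c(x,y)\le t|a|^2+(1-t)|b|^2-\kappa|a-b|^2$.*

*Proof.* By hinge comparison, we may assume that $M$ is the plane of curvature $-k$. For $k=0$ we have equality. Let $k>0$. By continuity, we may assume $|a|,|b|<L$.

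Put $f_1:=c(x,\cdot)/t$ and $f_2:=c(\cdot,y)/(1-t)$. Their gradients at $z$ are $a$ and $-b$. On $\Omega:=B(x,tL)\cap B(y,(1-t)L)$, their Hessians are at most
$$\Lambda_1:=\ell\coth(t\ell)\ge\frac1t,\qquad\Lambda_2:=\ell\coth((1-t)\ell)\ge\frac1{1-t}.$$
Since $\Lambda_1+\Lambda_2=1/\kappa$, we have $\kappa\Lambda_i<1$ and $\kappa<\min(t,1-t)$.

Let $z_s:=\exp_z(s(b-a))$ for $0\le s\le\kappa$. Up to the first exit time from $\Omega$,
$$\begin{aligned}2f_1(z_s)&\le t|a|^2+2s\,a\cdot(b-a)+\Lambda_1s^2|a-b|^2\le(t-s)|a|^2+s|b|^2,\\ 2f_2(z_s)&\le(1-t)|b|^2-2s\,b\cdot(b-a)+\Lambda_2s^2|a-b|^2\le(1-t-s)|b|^2+s|a|^2.\end{aligned}$$
The right-hand sides are strictly less than $tL^2$ and $(1-t)L^2$, so $z_s$ never leaves $\Omega$. Add the first inequalities of the two lines at $s=\kappa$, and apply (1.2) at $z_\kappa$. □

**Theorem 1.2 (Fenchel-Young inequality with a remainder).** *Let $M$ have curvature $\ge-k$, let $t,L,\kappa$ be as above, and let $(u,v)$ be a conjugate pair. For every $z\in M$ there is $V(z)\in H_z$ such that, whenever (1.3) holds,*
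$$u(x)+v(y)+\frac t2|a|^2+\frac{1-t}2|b|^2\ge\frac\kappa2\Big(|a-V(z)|^2+|b-V(z)|^2\Big).\tag{1.4}$$
*In particular, every geodesic $\sigma$ of length at most $L$ satisfies*
$$G(\sigma(0),\sigma(1))\ge\kappa\,|\dot\sigma(t)-V(\sigma(t))|^2.\tag{1.5}$$
*On a manifold, $V$ can be chosen Borel.*

*Proof.* We use the averaging argument from the theorems of Kirszbraun and Minty [16]. Fix $z$, and label by $i$ the quadruples $(x_i,y_i,a_i,b_i)$ satisfying (1.3) with $u(x_i)+v(y_i)<\infty$. If there are none, take $V(z)=0$. Set
$$E_i:=u(x_i)+\frac t2|a_i|^2,\qquad E_i':=v(y_i)+\frac{1-t}2|b_i|^2.$$
Lemma 1.1 and $G(x_i,y_j)\ge0$ give $E_i+E'_j\ge\frac\kappa2|a_i-b_j|^2$ for all $i,j$. Define on $H_z$
$$\psi_i(W):=\frac\kappa2\big(|a_i-W|^2+|b_i-W|^2\big)-E_i-E_i'.$$

Take finitely many indices and let $W$ minimize $\max_i\psi_i$. There are convex weights $\theta_i$, carried by the active indices, such that $W$ minimizes $\sum\theta_i\psi_i$. With $\bar a:=\sum\theta_ia_i$, we obtain
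$$\max_i\psi_i(W)\le\sum_i\theta_i\psi_i(\bar a)=\sum_{i,j}\theta_i\theta_j\Big(\frac\kappa2|a_i-b_j|^2-E_i-E'_j\Big)\le0.$$
Thus the closed balls $\{\psi_i\le0\}$ have the finite intersection property. By weak compactness they have a common point $V(z)$. This proves (1.4), and $a=b=\dot\sigma(t)$ gives (1.5).

On a manifold, (1.3) is a closed condition and $u,v$ are lsc. Hence the set of $(z,W)\in TM$ which violate some instance of (1.4) is $\sigma$-compact. Its complement is Borel, with nonempty closed fibres. A Borel set with nonempty $\sigma$-compact fibres has a Borel selection [9, Theorem 18.18]. □

*Remark 1.3 (The field $V$).* By (1.5), $V(\zeta(t))=\dot\zeta(t)$ for every contact geodesic $\zeta$ of length at most $L$.

In a Hilbert space, take $L=\infty$, $\lambda=t/(1-t)$, $x'=(\mathrm{id}+\lambda\partial f)^{-1}(x+\lambda y)$ and $y'=y+(x-x')/\lambda$. Then $(x',y')\in\Gamma$ passes through $z=(1-t)x+ty$. So $V(z)=y'-x'$, and (1.5) is exactly (1.1).

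On a manifold, $V$ is pointwise Lipschitz at $\zeta(t)$ for every contact geodesic $\zeta$ of length less than $L$ (compare the Lipschitz transport fields of [3]). Indeed, take $(x,y)=(\zeta(0),\zeta(1))$ and $z$ near $\zeta(t)$ in (1.4). Then $a$ depends smoothly on $z$, and the left-hand side is $O(d(z,\zeta(t))^2)$.

To build examples, call real functions $u_0,v_0$ on nonempty sets $X,Y\subset M$ *admissible* if $u_0(x)+v_0(y)+c(x,y)\ge0$ on $X\times Y$. Call $x,y$ *partners* when equality holds. Then
$$u:=\sup_{y\in Y}\{-c(\cdot,y)-v_0(y)\},\qquad v:=\sup_{x\in M}\{-c(x,\cdot)-u(x)\}\tag{1.6}$$
is a conjugate pair with $u\le u_0$ on $X$ and $v\le v_0$ on $Y$. Since $G\ge0$, any conjugate pair with these two bounds agrees with $(u_0,v_0)$ at every point which has a partner.

**Proposition 1.4 (Sharpness).** *In the plane of curvature $-k$, for every $t$ and $L$, the constant $\kappa$ in (1.5) cannot be increased. Moreover, suppose that on some manifold a field satisfying (1.5) exists for $t=1/2$, every finite $L$ and every conjugate pair. Then its sectional curvature is $\ge-k$.*

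*Proof.* Consider two geodesics of length $L$, from $x$ to $y$ and from $x'\ne x$ to $y'\neq y$. Suppose that they meet at time $t$ at $z$, with velocities $a$ and $b$ making an angle $\theta\in(0,\pi)$. By (1.2),
$$\Delta:=c(x,y)+c(x',y')-c(x,y')-c(x',y)\ge0.$$
So there are admissible data on $\{x,x'\}$ and $\{y,y'\}$ for which $(x',y')$, $(x,y')$ and $(x',y)$ are partners. The pair (1.6) has $G(x,y)=\Delta$, and necessarily $V(z)=b$. Hence any valid constant is at most $\Delta/|a-b|^2$.

In the Euclidean plane this ratio is $t(1-t)$, whatever the length. In the plane of curvature $-k<0$, we have $\Delta=L^2-D^2$, where
$$\cosh(D\sqrt k)=\cosh\ell-\sinh(t\ell)\sinh((1-t)\ell)(1-\cos\theta).$$
Since $|a-b|^2=2L^2(1-\cos\theta)$, the ratio tends to $\kappa$ as $\theta\to0$.

On a manifold, for small $p,q$ in a tangent plane of curvature $K_0$,
$$d^2(\exp_zp,\exp_zq)=|p-q|^2-\tfrac13K_0|p\wedge q|^2+O\big((|p|+|q|)^5\big).\tag{1.7}$$
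For $t=1/2$ this gives $\Delta=\frac14|a-b|^2+\frac1{48}K_0L^4\sin^2\theta+O(L^5)$, whereas $\kappa=\frac14-\frac1{48}kL^2+O(L^4)$. Letting $L\to0$ yields $K_0\sin^2\theta\ge-2k(1-\cos\theta)$. Now let $\theta\to0$. □

## 2 Stability of optimal transport on manifolds

Let $M$ be a manifold, and let $\mathcal P_2(M)$ be the space of probability measures with finite second moment, with the Wasserstein distance $W_2$. For $\mu,\nu\in\mathcal P_2(M)$, Kantorovich duality [19, Theorem 5.10] provides a conjugate pair such that every transport plan $\gamma$ between $\mu$ and $\nu$ satisfies
$$\int d^2\,d\gamma=W_2^2(\mu,\nu)+2\int G\,d\gamma.\tag{2.1}$$
Lower bounds for the last term were obtained in [12] for Lipschitz Brenier maps and in [8] for strongly $c$-concave potentials. Carlier [5, Proposition 2.2] treated arbitrary marginals in $\mathbb R^n$. His estimate is the case $M=\mathbb R^n$, $t=1/2$ of the next statement, which also covers arbitrary marginals on every compact manifold.

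**Proposition 2.1.** *Let $M$ be a manifold with sectional curvature $\ge-k$. Let $\mu,\nu\in\mathcal P_2(M)$ satisfy $d\le L$ on $\operatorname{spt}\mu\times\operatorname{spt}\nu$, where $L=\infty$ is allowed if $k=0$. For each $t\in(0,1)$ there is a Borel vector field $V$ such that*
$$\int d^2(\sigma(0),\sigma(1))\,d\Pi(\sigma)\ge W_2^2(\mu,\nu)+2\kappa\int|\dot\sigma(t)-V(\sigma(t))|^2\,d\Pi(\sigma)$$
*for every probability measure $\Pi$ on geodesics whose endpoints have laws $\mu$ and $\nu$.*

*Proof.* Integrate (1.5) and use (2.1). □

## 3 Connection with the Brøndsted-Rockafellar theorem

In (1.1), the remainder is also a squared distance to a point of $\Gamma$. We now determine the manifolds on which this feature survives. With $\lambda:=t/(1-t)$, put
$$D(x,y;x',y'):=\max\big\{d^2(x,x')/\lambda,\ \lambda\,d^2(y,y')\big\}.$$
We say that $M$ has the *resolvent property* (R) if, for every conjugate pair, $t\in(0,1)$ and $z\in M$, some $(x',y')\in\Gamma$ passes through $z$ and satisfies
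$$G(x,y)\ge D(x,y;x',y')\quad\text{for all $(x,y)$ passing through $z$}.\tag{3.1}$$
Such a pair is unique, by (3.1). If $G(x,y)\le\varepsilon$, then
$$d(x,x')\le\sqrt{\lambda\varepsilon},\qquad d(y,y')\le\sqrt{\varepsilon/\lambda}.$$
This is the Brøndsted-Rockafellar theorem, with the constants of [5, Theorem 3.1].

On a manifold, call $p\in T_xM$ *minimizing* if $d(x,\exp_xp)=|p|$. Let $I(x)$ be the set of $p$ such that $sp$ is minimizing for some $s>1$. These sets form an open subset of $TM$. For $p\in I(x)$, the cost is smooth near $(x,\exp_xp)$, and we denote by $A(p)$ the Hessian of $c(\cdot,\exp_xp)$ at $x$. The *weak Ma-Trudinger-Wang condition* (MTW) [14, 13] requires
$$\frac{d^2}{ds^2}\Big|_{s=0}A(p+s\eta)(\xi,\xi)\le0\tag{3.2}$$
for all $x$, all $p\in I(x)$ and all $\xi\perp\eta$ in $T_xM$. As Loeper [13] observed, it implies nonnegative sectional curvature: take $p=0$ and use (1.7).

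**Theorem 3.1.** *For a manifold $M$, the following are equivalent.*

1. *$M$ satisfies MTW.*
2. *$M$ has property (R).*
3. *There is a nondecreasing $\omega:(0,\infty)\to(0,\infty)$ such that, for each conjugate pair with $\Gamma\neq\emptyset$, the ratio $G/\omega(\operatorname{dist}(\cdot,\Gamma))$ is bounded away from zero on bounded subsets of $M^2\setminus\Gamma$.*

So either the Hilbertian estimate holds, or no modulus works, even with constants depending on the pair. In the first case, (2.1) and (3.1) with $t=1/2$ give
$$\int d^2\,d\gamma\ge W_2^2(\mu,\nu)+\int\operatorname{dist}^2(\cdot,\Gamma)\,d\gamma.$$

The closest earlier result is in [17]. It shows that on a compact MTW manifold a contact geodesic passes through every point at every interior time, and it gives local quadratic growth with unspecified constants. Lemma 3.3 and the continuation argument in Proposition 3.4 are due to [17] in the compact case. We give their proofs, adding a truncation, because we need noncompact manifolds. Loeper [13] showed that the fibres of $\Gamma$ can be disconnected when MTW fails. The implication from 3 to 1 needs the additional construction of Lemma 3.5.

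We begin with a reduction which uses no compactness. A function on $N\subset M$ is *elementary* if it is a maximum of finitely many functions $\alpha_j-c(\cdot,y_j)$, with $\alpha_j\in\mathbb R$ and $y_j\in N$. A *resolvent pair* of $u$ at $z$ in $N$ is a pair $(x',y')\in N^2$ passing through $z$, such that $x'$ minimizes $u+c(\cdot,y')$ on $N$. By (1.2), $x'$ then minimizes $u+c(\cdot,z)/t$ on $N$, with value $u(x')+t\,c(x',y')$.

**Lemma 3.2.** *Let $M$ have curvature $\ge0$. Let $\mathcal N$ be a family of closed subsets, directed by inclusion, with dense union. Suppose that in each $N\in\mathcal N$, elementary functions have resolvent pairs at every point and for every $t$. Then $M$ has property (R).*

*Proof.* Nonnegative curvature means that, if $(x,y)$ passes through $z$,
$$c(w,z)\ge(1-t)c(w,x)+t\,c(w,y)-t(1-t)c(x,y)\qquad\forall w\in M.$$
Let $(x',y')$ pass through $z'$, and let $R$ be the diameter of these six points. Apply the inequality to $(x,y)$ with $w=y'$, and to $(x',y')$ with $w=x$. This gives
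$$c(x,y')\le t\,c(x,y)+(1-t)c(x',y')-\tfrac12D(x,y;x',y')+\frac{R\,d(z,z')}{t(1-t)}.\tag{3.3}$$

Let first $u$ be elementary on $M$. Approximate $z$ and the points $y_j$ by nets $z_N,y_{j,N}\in N$. Let $u_N$ be the corresponding elementary function, and $(x_N,y_N)$ a resolvent pair of $u_N$ at $z_N$ in $N$. The functions $u_N+c(\cdot,z_N)/t$ converge uniformly on bounded sets. They are eventually equicoercive, because $t<1$. So the pairs are eventually bounded, and by density the minimal values $m_N$ on $N$ converge to $\inf_M(u+c(\cdot,z)/t)$.

For $N\subset N'$, test the minimality of $u_{N'}+c(\cdot,y_{N'})$ at $x_N$ and use (3.3):
$$\tfrac12D(x_N,y_N;x_{N'},y_{N'})\le m_N-m_{N'}+o(1)\longrightarrow0.$$
The pairs therefore converge. By density, the limit is a resolvent pair of $u$ at $z$ in $M$.

Let now $(u,v)$ be any conjugate pair. For finite nonempty $S\subset\operatorname{dom}v$, let $u_S:=\max_{y\in S}\{-c(\cdot,y)-v(y)\}$. Let $(x_S,y_S)$ be a resolvent pair of $u_S$ at $z$. The numbers $m_S:=\min(u_S+c(\cdot,z)/t)$ increase with $S$, and they are bounded above since $u_S\le u$. For $S\subset S'$, test the minimality of $u_S+c(\cdot,y_S)$ at $x_{S'}$. By (3.3),
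$$\tfrac12D(x_S,y_S;x_{S'},y_{S'})\le m_{S'}-m_S.$$
So these pairs converge to some $(x',y')$ passing through $z$. For every $x$ and $S\subset S'$,
$$u(x)+c(x,y_{S'})\ge u_S(x_{S'})+c(x_{S'},y_{S'}).$$
Take the limit in $S'$, then the supremum over $S$. We find that $x'$ minimizes $u+c(\cdot,y')$, that is, $(x',y')\in\Gamma$.

Finally, let $(x,y)$ pass through $z$. Add (3.3), with $z'=z$, to its version with the two pairs exchanged. Together with $G(x,y')+G(x',y)\ge0$, this gives (3.1). □

We recall some standard facts on manifolds. Let $Q_p$ be the index form along $s\mapsto\exp_x(sp)$, $s\in[0,1]$. Written in parallel frames, it depends smoothly on $p$. For $p\in I(x)$,
$$A(p)p=p,\qquad A(p)(\xi,\xi)=\min\{Q_p(W,W):W(0)=\xi,\ W(1)=0\}.\tag{3.4}$$
The minimum is attained only by a Jacobi field. Rescaling time and extending this field by zero, we get, as quadratic forms,
$$A(Tp)/T>A(sp)/s\qquad\text{for $p$ minimizing and $0<T<s<1$}.\tag{3.5}$$
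Near a nonconjugate vector, $(x,p)\mapsto(x,\exp_xp)$ is a local diffeomorphism. There $\hat c(x,\exp_xp):=|p|^2/2$ is smooth, $\nabla_x\hat c=-p$, and the Hessian of $\hat c$ in $x$ extends $A$ smoothly.

**Lemma 3.3.** *Assume MTW. If $p_0,\dots,p_m\in I(x)$ and every vector in their convex hull is minimizing, then no vector in this hull is conjugate.*

*Proof.* Otherwise, choose a conjugate vector $p$ of largest norm in the hull. After discarding some $p_i$, write $p=\sum\theta_ip_i$ with positive convex weights. Let $J$ be a Jacobi field vanishing at $0$ and $1$, with $w:=J'(0)$ of norm one. Then $w\perp p$, $Q_p(J,J)=0$, and $Q_p(J,W)=-w\cdot W(0)$ whenever $W(1)=0$.

Let $\xi$ be orthogonal to all $p_i-p_j$. For $\tau<1$, MTW gives $A(\tau p)(\xi,\xi)\ge\sum\theta_iA(\tau p_i)(\xi,\xi)$, and the right-hand side stays bounded as $\tau\to1$. Test (3.4) with $W+\rho J$, where $W(0)=\xi$ and $W(1)=0$, and let $\tau\to1$. Then $Q_p(W,W)-2\rho\,w\cdot\xi$ is bounded below in $\rho\in\mathbb R$, so $w\perp\xi$.

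Thus $w$ lies in the span of the $p_i-p_j$, and $q_s:=p+sw$ lies in the hull for $|s|\le s_0$, for some $s_0>0$. For $s\ne0$ it is nonconjugate, since $|q_s|>|p|$.

The smooth function $s\mapsto Q_{q_s}(J,J)$ is nonnegative and vanishes at $0$, so it is $O(s^2)$. Test (3.4) with $W+\rho J$, where now $W(0)=w$ and $\rho>0$. For small $s\neq0$ we get $A(q_s)(w,w)\le C-\rho+C\rho^2s^2$. Hence
$$s^2A(q_s)(w,w)\le Cs^2-\frac1{4C}.\tag{3.6}$$
On the other hand, the first identity in (3.4) gives
$$s^2\big(1-A(\tau q_s)(w,w)\big)=|p|^2-A(\tau q_s)(p,p).$$
This function vanishes at $s=0$. It is convex in $s$ by MTW, since $p\perp w$. Bounding it by its chord on $[0,s_0]$ and letting $\tau\to1$ gives $s^2(1-A(q_s)(w,w))\le C's$. This contradicts (3.6) as $s\downarrow0$. □

**Proposition 3.4.** *On an MTW manifold, elementary functions have resolvent pairs at every point and for every $t\in(0,1)$.*

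*Proof.* We first treat the bounded function $u:=\max\{-K,\max_j(\alpha_j-c(\cdot,y_j))\}$. Let $P(x)$ be the union of the sets $\log_xy_j$ over the indices active at $x$, together with $0$ if $u(x)=-K$. By the first variation formula, $u'(x;e)=\max_{q\in P(x)}q\cdot e$. Set
$$\Sigma:=\{(x,p):p\in\operatorname{conv}P(x)\},\qquad F_t:\Sigma\to M,\quad F_t(x,p):=\exp_x(tp).$$
The graph of $P$ and the set $\Sigma$ are closed. Outside a compact subset of $TM$, they coincide with the zero section. In particular $F_t$ is proper. Call $(x,p)\in\Sigma$ *$t$-good* if
$$u(x)+t|p|^2/2\le u(x')+c(x',F_t(x,p))/t\qquad\forall x'\in M.$$
This condition is closed in $t>0$. It forces $tp$ to be minimizing, and by (1.2) it implies $s$-goodness for $s<t$. If $p\in P(x)$, then $(x,p)$ is $1$-good.

*Step 1: every $z$ is the image under $F_t$ of a $t$-good point.* Let $x$ minimize $u+c(\cdot,z)/t$, and let $tp\in\log_xz$. Then $u'(x;e)\ge p\cdot e$ for all $e$. So $p\in\operatorname{conv}P(x)$, and $(x,p)$ is $t$-good. Consequently, if $F_t$ is injective, all points of $\Sigma$ are $t$-good.

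*Step 2: for small $t$, all points are $t$-good.* This is clear where no index $j$ is active, so we may keep $x$ in a compact set. Put $z=F_t(x,p)$. Since $u$ is bounded, the minimizers of $u+c(\cdot,z)/t$ have the form $\exp_xe$ with $|e|=O(\sqrt t)$. For such $e$, hinge comparison and a Taylor expansion near the diagonal give, uniformly for small $t$,
$$u(\exp_xe)\ge u(x)+p\cdot e-\frac{|e|^2}2,\qquad\frac{c(\exp_xe,z)}t\ge\frac{t|p|^2}2-p\cdot e+\frac{|e|^2}{4t}.$$
Adding these proves the claim.

Let $T$ be the largest $t\le1$ for which all points are $t$-good, and suppose that $T<1$. By Lemma 3.3 and Carathéodory's theorem, $Tp$ is nonconjugate for every $(x,p)\in\Sigma$.

*Step 3: $F_t$ is a homeomorphism for $0<t<T$.* Suppose $F_t(x,p)=F_t(x',p')=z$. By $t$-goodness, $u(x)+t|p|^2/2=u(x')+t|p'|^2/2$. Then $T$-goodness of $(x,p)$ gives
$$t|p'|^2/2+(T-t)|p|^2/2\le c(x',F_T(x,p))/T.$$
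So the broken path from $x'$ through $z$ to $F_T(x,p)$ minimizes energy. It is therefore smooth, and $(x,p)=(x',p')$. Thus $F_t$ is a proper continuous bijection.

*Step 4: local injectivity near time $T$.* Suppose that $t_m\to T$, and that distinct points $(x_m,p_m)$, $(x_m',p_m')$ of $\Sigma$ both tend to $(x,p)$ and have the same image $z_m$ under $F_{t_m}$. We derive a contradiction.

Nonconjugacy gives $x_m\ne x_m'$ for large $m$, and a smooth branch $\hat c$ at $(x,Tp)$. After exchanging the two points if necessary,
$$u(x_m')+\hat c(x_m',z_m)/t_m\le u(x_m)+\hat c(x_m,z_m)/t_m.$$
Write $x'_m=\exp_{x_m}(r_me_m)$ with $|e_m|=1$ and $0<r_m\to0$. Write $p_m=\sum_i\theta_{m,i}q_{m,i}$ as a convex combination of $\dim M+1$ elements of $P(x_m)$. Along a subsequence, $e_m\to e$, $\theta_{m,i}\to\theta_i$ and $q_{m,i}\to q_i\in P(x)$.

Fix $s\in(T,1)$, and bound $u(x_m')-u(x_m)$ from below by the $s$-goodness of $(x_m,q_{m,i})$. Taylor expansion yields
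$$0\ge r_m(q_{m,i}-p_m)\cdot e_m+\frac{r_m^2}2(B_i+o(1)),\qquad B_i:=\Big(\frac{A(Tp)}T-\frac{A(sq_i)}s\Big)(e,e).$$
Dividing by $r_m$ gives $(q_i-p)\cdot e\le0$. Since $p=\sum\theta_iq_i$, equality holds whenever $\theta_i>0$. Averaging instead with the weights $\theta_{m,i}$ cancels the linear terms and gives $\sum\theta_iB_i\le0$.

Now apply MTW on $\tau T\operatorname{conv}\{q_i:\theta_i>0\}\subset I(x)$, and let $\tau\uparrow1$. We get $A(Tp)(e,e)\ge\sum\theta_iA(Tq_i)(e,e)$. By (3.5), $\sum\theta_iB_i>0$, a contradiction.

*Step 5: conclusion.* By Step 3, $\Sigma$ is homeomorphic to $M$. By Step 4 and invariance of domain, $F_T$ is a proper local homeomorphism, hence a covering. It is homotopic to a homeomorphism, so it is onto on fundamental groups and has one sheet.

Two distinct points with the same image under some $F_t$, $t\le1$, cannot both lie on the zero section. They therefore lie in a fixed compact set. The injectivity of $F_T$ and Step 4 then show that $F_t$ is injective for $t$ near $T$. By Step 1, this contradicts the maximality of $T$.

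Hence $T=1$. If $z=F_t(x,p)$, then $(x,\exp_xp)$ is a resolvent pair of $u$ at $z$. Moreover,
$$|p|\le\max_jd(x,y_j)\le t|p|+\max_jd(z,y_j).$$
So these pairs stay bounded as $K\to\infty$. Any limit point is a resolvent pair of the untruncated function. □

For the converse, we produce positive local minima of the gap which are arbitrarily low but have a fixed width.

**Lemma 3.5.** *Suppose that (3.2) fails at $(x_0,p)$ for some $\xi\perp\eta$. Let $y_0=\exp_{x_0}p$, let $\alpha+\beta+c(x_0,y_0)=0$, and let $\tau>0$. There is a neighbourhood $O$ of $(x_0,y_0)$ with the following property.*

*For all small $\varepsilon>0$, there are admissible $u_0,v_0$ on sets $X\subset B(x_0,\tau)$ and $Y\subset B(y_0,\tau)$, with $|u_0-\alpha|\le\tau$ and $|v_0-\beta|\le\tau$, such that:*

- *$O\subset X\times Y$, and both coordinates of each point of $O$ have partners;*
- *$u_0+v_0+c\ge\varepsilon$ on $O$, with equality at $(x_0,y_0)$.*

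*Proof.* Put $h(x,y):=c(x,y_0)+c(x_0,y)-c(x,y)-c(x_0,y_0)$. We use the usual cost-exponential coordinates, with values in $T_{x_0}M$. The point $\exp_{x_0}(p+y)$ has coordinate $y$. A point near $x_0$ has as coordinate the affine function of $\nabla_yc(\cdot,y_0)$ which vanishes at $x_0$ and has differential $\mathrm{id}$ there.

In these coordinates $h(x,0)=h(0,y)=0$, $D_xh(0,y)=y$ and $D_yh(x,0)=x$. Therefore
$$h(x,y)=x\cdot y+S(x,y)+O\big(|x|^2|y|^2(|x|+|y|)\big),$$
with $S$ quadratic in each variable. At $x_0$, the coordinate Hessian of $c(\cdot,y)$ differs from $A(p+y)$ by a term affine in $y$. So the left-hand side of (3.2) is $-4S(\xi,\eta)$, and $S(\xi,\eta)<0$.

For small $\delta>0$, all four numbers $h(\pm\delta\xi,\pm\delta\eta)$ are thus negative. Let $X_1$ and $Y_1$ be the unions of the closed balls of radius $\rho$ around $\pm\delta\xi$ and $\pm\delta\eta$, respectively. Choose $\rho$ so small that these sets avoid $0$ and $\max_{X_1\times Y_1}h<0$. Then
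$$U(x):=\max_{Y_1}h(x,\cdot)\ge\rho|x|-C|x|^2,\qquad\widetilde U(y):=\max_{X_1}h(\cdot,y)\ge\rho|y|-C|y|^2.$$
Hence there is a small ball $B$ around $0$, disjoint from $X_1$ and $Y_1$, such that $U(x)+\widetilde U(y)\ge h(x,y)$ on $O:=B\times B$. Equality holds at the origin.

For $0<\varepsilon\le-\max_{X_1\times Y_1}h$, define on $X:=B\cup X_1$ and $Y:=B\cup Y_1$
$$f:=\begin{cases}U+\varepsilon&\text{on }B,\\0&\text{on }X_1,\end{cases}\qquad g:=\begin{cases}\widetilde U&\text{on }B,\\-\varepsilon&\text{on }Y_1.\end{cases}$$
Then $f(x)+g(y)-h(x,y)\ge0$ on each of the four products. On $O$ it is at least $\varepsilon$, with equality at the origin. For each $x\in B$ it vanishes at some $y\in Y_1$, and for each $y\in B$ at some $x\in X_1$.

Take $u_0:=f+\alpha+c(x_0,y_0)-c(\cdot,y_0)$ and $v_0:=g-\alpha-c(x_0,\cdot)$, so that $u_0+v_0+c=f+g-h$. The bounds involving $\tau$ hold when $\delta$ is small. □

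*Proof of Theorem 3.1.* Proposition 3.4 and Lemma 3.2, with $\mathcal N=\{M\}$, show that 1 implies 2. Taking $t=1/2$ and $\omega(r)=r^2$ shows that 2 implies 3.

Suppose that MTW fails, and let $\omega$ be given. In the coordinates of the previous proof, take $x_j=y_j=s_je$, with $|e|=1$, $s_j=2^{-j}$ and $j$ large. By continuity, MTW fails at every $(x_j,y_j)$. Since $c+h$ is a sum of a function of $x$ and a function of $y$, we can choose $\alpha_j,\beta_j$ so that
$$\alpha_i+\beta_j+c(x_i,y_j)=\tfrac12h(x_i,y_i)+\tfrac12h(x_j,y_j)-h(x_i,y_j).$$
This vanishes for $i=j$. For large $i\ne j$, it equals
$$\tfrac12(s_i-s_j)^2+O(s_i^4+s_j^4)\ge\frac{s_i^2+s_j^2}{20}.$$

Apply Lemma 3.5 at each $(x_j,y_j)$, with $\alpha_j,\beta_j$ and $\tau_j=s_j^2/(20(1+C))$, where $C$ is a Lipschitz constant of $c$ near $(x_0,y_0)$. For large indices the resulting data have disjoint domains, and by the last inequality their union is admissible.

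The $j$th neighbourhood $O$ contains a ball of radius $r_j>0$ around $(x_j,y_j)$, independent of $\varepsilon_j$. Choose $\varepsilon_j\le\omega(r_j)/j$. The conjugate pair (1.6) satisfies
$$G(x_j,y_j)=\varepsilon_j,\qquad\operatorname{dist}((x_j,y_j),\Gamma)\ge r_j.$$
So 3 fails. □

## 4 Resolvents in Wasserstein spaces

If a manifold $M$ has nonnegative sectional curvature, then $\mathcal P_2(M)$ is a complete geodesic space of curvature $\ge0$ [18, Proposition 2.10]. Theorem 1.2 then applies to the cost $W_2^2/2$, with $\kappa=t(1-t)$.

Property (R) requires more. A manifold has *nonnegative cross-curvature* if (3.2) holds for all $\xi,\eta$, orthogonal or not. Kim and McCann [10] showed that this condition passes to products, and that it holds for round spheres and complex projective spaces. We also use their observation that MTW can fail on products.

Léger, Todeschi and Vialard [11] proved that a synthetic form of nonnegative cross-curvature lifts to Wasserstein spaces. That synthetic condition alone does not give (R). It holds on the closed unit disc, where $-c(\cdot,y_0)$ has no resolvent pair at a boundary point linearly independent of $y_0$.

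**Theorem 4.1.** *Let $M$ be a manifold. Then $(\mathcal P_2(M),W_2)$ has property (R) if and only if $M$ has nonnegative cross-curvature.*

*Proof.* Give $M^N$ the product Riemannian metric divided by $N$, and let $\pi(x):=\frac1N\sum_i\delta_{x_i}$. By Birkhoff's theorem, $W_2(\pi x,\pi y)=\min_gd(gx,y)$, where $g$ runs over the permutations of the coordinates. The sets $\pi(M^N)$ with $N=j!$ are closed and increasing, and their union is dense in $\mathcal P_2(M)$.

Assume nonnegative cross-curvature. On $M^N$, the sets $I(x)$ are products and $A$ is a direct sum, so MTW holds. Let $u$ be elementary on $\pi(M^N)$. Then $u\circ\pi$ is elementary on $M^N$, and Proposition 3.4 gives it a resolvent pair $(x',y')$ at any $z\in M^N$. Testing with all $gx$, we get
$$u(\pi x)+\tfrac12W_2^2(\pi x,\pi y')\ge u(\pi x')+c(x',y')\qquad\forall x\in M^N.$$
The choice $x=x'$ shows that $W_2(\pi x',\pi y')=d(x',y')$. Since $\pi$ is $1$-Lipschitz, $(\pi x',\pi y')$ passes through $\pi z$. It is therefore a resolvent pair of $u$ in $\pi(M^N)$, and Lemma 3.2 gives (R).

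Conversely, suppose that (3.2) fails for some $(x,p,\xi,\eta)$. By continuity we may assume $p\ne0$. Put $y=\exp_xp$ and $w=\exp_x(sp)$, where $s>1$ and $sp$ is minimizing. Let $e\in T_wM$ be a unit vector. By (3.4), $A(re)(e,e)=1$ for small $r$. So MTW fails on $M^2$ at the point $(x,w)$ and velocity $(p,0)$, for the orthogonal vectors $(\xi,e)$ and $(\eta,-(\xi\cdot\eta)e)$.

Since $c(x,y)<c(x,w)$, the map $\pi$ preserves distances between points near $(x,w)$ and points near $(y,w)$. Near each of these two points it is a homeomorphism onto an open subset of $\pi(M^2)$. Transfer the data of Lemma 3.5 by $\pi$, and extend them to $\mathcal P_2(M)$ by (1.6).

Put $\mu_0=\pi(x,w)$ and $\nu_0=\pi(y,w)$. For every small $\varepsilon$ we obtain a conjugate pair with $G(\mu_0,\nu_0)=\varepsilon$. No contact pair with both entries in $\pi(M^2)$ lies within distance $r$ of $(\mu_0,\nu_0)$, where $r>0$ does not depend on $\varepsilon$.

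If (R) held, some $(\mu',\nu')\in\Gamma$ within distance $\sqrt{2\varepsilon}$ of $(\mu_0,\nu_0)$ would have the midpoint $\pi(\exp_x(p/2),w)$. This measure has two distinct atoms. A Wasserstein geodesic is represented by a measure on geodesics of $M$, no two of which meet at the same interior time [19, Corollary 7.22 and Theorem 7.30]. Here that measure must consist of two geodesics, each of mass $1/2$. Thus $\mu',\nu'\in\pi(M^2)$, which is a contradiction when $2\varepsilon<r^2$. □
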